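\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Error Estimates for Mixed Least-Squares Deep Neural Networks in Anisotropic Conductivity Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we give a short proof of the error estimates of Cen, Jin, Li and Zhou for the neural network reconstruction of an anisotropic conductivity from internal data. The source condition yields a pointwise lower bound on the integrand of the loss, in which the flux appears only through a divergence. Integrating this bound gives the estimate for the population loss, and averaging it over the sampling points leads to the estimate for the empirical loss. The proof needs no uniform convergence of the loss, no Rademacher complexity and no chaining, and its only probabilistic input is Hoeffding's inequality. It treats Neumann and Dirichlet conditions together and gives slightly smaller bounds. We also show by an example that the noise level in the Dirichlet case must control the gradient of the data on the boundary.
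\end{abstract}

\section{Introduction}\label{sec:intro}

Muscle and nerve tissue conduct electricity better in some directions than in others, so imaging them means recovering a matrix-valued coefficient. On a bounded smooth domain $\Omega\subset\mathbb{R}^d$ with outer unit normal $\vec n$, the potential $u^\dag$ and the conductivity $A^\dag$ are related by
\begin{equation}\label{eqn:pde}
\left\{\begin{aligned}
 -\nabla\cdot(A^\dag\nabla u^\dag)&=f &&\mbox{in }\Omega,\\
 \vec n\cdot(A^\dag\nabla u^\dag)=g\quad\mbox{or}\quad u^\dag&=g &&\mbox{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
In the Neumann case the data are compatible and $u^\dag$ has mean zero. Fix $0<c_0\le c_1$. We assume that $A^\dag$ lies in the set $\mathcal K$ of measurable fields of symmetric matrices with eigenvalues in $[c_0,c_1]$. The task is to recover $A^\dag$ from a noisy observation $z^\delta$ of $u^\dag$ in $\Omega$.

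Kohn and Lowe \cite{KL} proposed to treat the flux $\sigma^\dag=A^\dag\nabla u^\dag$ as a second unknown and to minimize the residuals of the resulting first-order system. Jin et al.\ \cite{JLQZ} combined this idea with deep neural networks (DNNs) for scalar conductivities. Cen, Jin, Li and Zhou \cite{CJLZ} extended the method, called MLS-DNN, to tensors. Their main results \cite[Theorems 3.1 and 3.2]{CJLZ} bound the $L^2$ error for minimizers of the population loss and of its Monte Carlo approximation, the empirical loss. They assume a projected source condition, which Deckelnick and Hinze \cite{DH} had used for finite element approximations, and which comes from the theory of constrained Tikhonov regularization \cite{Neubauer}.

Most of the work lies in the second theorem. Its proof in \cite{CJLZ} rests on the uniform convergence of all four terms of the empirical loss. That step is deferred to the argument of \cite{JLQZ}, which estimates Rademacher complexities by Dudley's entropy integral. The later survey \cite{CJQZ} also uses Rademacher complexity for the scalar problem. The four terms are quadratic, one of them couples the two networks, and one lives on the boundary.

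In this work we prove both theorems without comparing the two losses uniformly. We apply Young's inequality at each point, \emph{before} integrating or sampling. This bounds the integrand of the loss from below by a function of the conductivity alone, plus a divergence that is linear in the flux (Lemma \ref{lem:lower}). Each theorem is then one chain of inequalities. The two losses are compared only at a single fixed pair of networks, and no class of squared residuals, of coupled networks or of boundary functions has to be estimated. What remains is one elementary rounding lemma for a single network, which we prove in full.

The tools are known. Comparison with an approximating network, testing with the source element and Young's inequality all occur in \cite{CJLZ}, and follow the classical pattern of \cite{EKN}. Bounding an integrand below with the help of a divergence is the null Lagrangian device of the calculus of variations. Hoeffding's inequality on a finite net of parameters is standard, and was used for physics informed networks by De Ryck and Mishra \cite{DM}. Sparse networks are counted as in \cite{SH}. Our contribution is to use the source element on the sampled integrand, so that the statistical step involves only the lower bound. The approximation theorem of \cite{GR}, which determines the network sizes in \cite{CJLZ}, is the only result on networks that we quote.

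Two conventions in \cite{CJLZ} have to be read in the way its proofs use them. The matrix norm in the penalty is the Frobenius norm. In the Dirichlet case, the noise level has to bound the boundary trace of $\nabla(u^\dag-z^\delta)$; the $H^{3/2}(\Omega)$ norm named in \cite{CJLZ} just fails to do so, and with that norm alone the estimates are false. Section \ref{sec:alg} recalls the method, Section \ref{sec:conv} contains the proofs, and Section \ref{sec:disc} discusses these two points and a by-product of the proof.

We end with some notation. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the associated $L^2(\Omega)$ norm and inner product. For vectors, $p\otimes q=\frac12(pq^\top+qp^\top)$. The orthogonal projection $P_{\mathcal K}$ onto the convex set $\mathcal K$ acts pointwise, is $1$-Lipschitz at each point, and satisfies
\begin{equation}\label{eqn:vi}
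 (S-P_{\mathcal K}S,\,B-P_{\mathcal K}S)\le0\qquad\mbox{for all }B\in\mathcal K.
\end{equation}
Constants $c$ may depend on $\Omega$, $d$, $c_1$, the exact solution and the source element $\psi$ below. For the empirical loss they may also depend on the bounds in Assumption \ref{ass:bounded} and on the depths of the networks, which in \cite{CJLZ} are fixed by $d$. They do not depend on the remaining network parameters, the accuracies, the noise levels, the penalty parameters, the sample sizes or the confidence level.

\section{Reconstruction algorithm}\label{sec:alg}

This section recalls the method of \cite{CJLZ}. As in the theorems there, we use one data set $(f,g)$.

\subsection{Deep neural networks}\label{ssec:dnn}

Let $\rho=\tanh$, so that $\rho(0)=0$ and $|\rho|,|\rho'|,|\rho''|\le1$. A parameter $\theta=(W^{(\ell)},b^{(\ell)})_{\ell=1}^L$ defines the network $v_\theta=a^{(L)}$ through
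\begin{equation}\label{eqn:net}
 a^{(1)}=W^{(1)}x+b^{(1)},\qquad a^{(\ell+1)}=W^{(\ell+1)}\rho(a^{(\ell)})+b^{(\ell+1)}.
\end{equation}
For integers $L,N\ge2$ and $R\ge1$, let $\mathcal N(L,N,R)$ consist of the networks of depth $L$ for which $\theta$ has at most $N$ nonzero entries, all in $[-R,R]$. The output dimension is fixed: it is $d$ for a flux and $d(d+1)/2$ for a symmetric matrix. Each row of $(W^{(\ell)},b^{(\ell)})$ has absolute sum at most $NR$, and the entries of $W^{(1)}$ are bounded by $R$. Hence each component $v$ of such a network satisfies
\begin{equation}\label{eqn:size}
 |v|\le NR\le N^{L-1}R^L,\qquad |\partial_iv|\le N^{L-1}R^L.
\end{equation}
The following is a special case of \cite[Proposition 4.8]{GR}, carried from the unit cube to $\Omega$ by extension and rescaling.

\begin{lemma}\label{lem:approx}
Let $1\le p\le\infty$ and $0<\mu<1$. There are $L$ and $\vartheta$, depending only on $d$, $p$ and $\mu$, with the following property. For each $v\in W^{2,p}(\Omega)$ and all small $\epsilon>0$, some scalar network $v_\theta\in\mathcal N(L,N,R)$ with $N=O(\epsilon^{-d/(1-\mu)})$ and $R=O(\epsilon^{-\vartheta})$ satisfies $\|v-v_\theta\|_{W^{1,p}(\Omega)}\le\epsilon$.
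\end{lemma}

Fix small accuracies $\epsilon_A,\epsilon_\sigma>0$. In \cite{CJLZ}, each entry of the conductivity network $A_\theta$ ranges over the class $\mathfrak P_{\infty,\epsilon_A}$ supplied by Lemma \ref{lem:approx} for $(p,\epsilon)=(\infty,\epsilon_A)$. Each component of the flux network $\sigma_\kappa$ ranges over the class $\mathfrak P_{2,\epsilon_\sigma}$ for $(p,\epsilon)=(2,\epsilon_\sigma)$. We denote the sizes of the assembled networks by
\[
 A_\theta\in\mathcal N(L_A,N_A,R_A),\qquad \sigma_\kappa\in\mathcal N(L_\sigma,N_\sigma,R_\sigma),
\]
and call $(B,\sigma)=(P_{\mathcal K}A_\theta,\sigma_\kappa)$ a \emph{trial pair}. Counting parameters per component instead would only change the constants.

\subsection{MLS-DNN in the Neumann and Dirichlet cases}

Given penalty parameters $\gamma_\sigma,\gamma_b,\gamma_A>0$, define the interior and boundary integrands
\begin{align*}
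 r(B,\sigma)&=|\sigma-B\nabla z^\delta|^2+\gamma_\sigma|\nabla\cdot\sigma+f|^2+\gamma_A|B|^2,\\
 r_b(\sigma)&=\begin{cases}
 |\vec n\cdot\sigma-g|^2,&\mbox{Neumann case},\\
 |\sigma-A^\dag\nabla z^\delta|^2,&\mbox{Dirichlet case}.
 \end{cases}
\end{align*}
Let $X_1,\dots,X_{n_r}$ and $Y_1,\dots,Y_{n_b}$ be independent uniform points in $\Omega$ and on $\partial\Omega$. Write $Q$ and $Q_b$ for integration over $\Omega$ and $\partial\Omega$, and
\[
 \widehat QF=\frac{|\Omega|}{n_r}\sum_{j=1}^{n_r}F(X_j),\qquad
 \widehat Q_bF=\frac{|\partial\Omega|}{n_b}\sum_{j=1}^{n_b}F(Y_j).
\]
The population and empirical losses, both minimized over trial pairs, are
\begin{equation}\label{eqn:loss}
 J(B,\sigma)=Qr(B,\sigma)+\gamma_bQ_br_b(\sigma),\qquad
 \widehat J(B,\sigma)=\widehat Qr(B,\sigma)+\gamma_b\widehat Q_br_b(\sigma).
\end{equation}
The noise is measured by
\[
 \delta=\|u^\dag-z^\delta\|_{H^1(\Omega)},\qquad
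 \delta_b=\begin{cases}
 0,&\mbox{Neumann case},\\
 \|\nabla(u^\dag-z^\delta)\|_{L^2(\partial\Omega)},&\mbox{Dirichlet case}.
 \end{cases}
\]
We collect the noise and approximation errors in
\begin{equation}\label{eqn:eta}
 \eta^2=\epsilon_A^2+(1+\gamma_\sigma+\gamma_b)\epsilon_\sigma^2+\delta^2+\gamma_b\delta_b^2.
\end{equation}

\section{Error analysis}\label{sec:conv}

We bound the loss from above at one trial pair and its integrand from below at every pair. The three assumptions are those of \cite{CJLZ}.

\subsection{Error estimate for the population loss}

\begin{assumption}\label{ass:reg}
$A^\dag\in W^{2,\infty}(\Omega)^{d\times d}\cap\mathcal K$ and $f\in H^1(\Omega)$. The Neumann datum lies in $H^{3/2}(\partial\Omega)$, or the Dirichlet datum in $H^{5/2}(\partial\Omega)$.
\end{assumption}

Elliptic regularity \cite{Grisvard} then gives $u^\dag\in H^3(\Omega)$ and $\sigma^\dag\in H^2(\Omega)^d$. By Lemma \ref{lem:approx}, and since $P_{\mathcal K}$ is $1$-Lipschitz and fixes $A^\dag$, there is a trial pair $(B_\epsilon,\sigma_\epsilon)$ with
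\begin{equation}\label{eqn:pair}
 \|B_\epsilon-A^\dag\|_{L^\infty(\Omega)}\le c\epsilon_A,\qquad
 \|\sigma_\epsilon-\sigma^\dag\|_{H^1(\Omega)}\le c\epsilon_\sigma.
\end{equation}
We fix this pair, independently of the sampling points, and estimate its loss as in \cite{CJLZ}.

\begin{lemma}\label{lem:upper}
Under Assumption \ref{ass:reg},
\[
 \gamma_A^{-1}J(B_\epsilon,\sigma_\epsilon)\le\|A^\dag\|^2+c(\gamma_A^{-1}\eta^2+\gamma_A).
\]
\end{lemma}

\begin{proof}
The interior residuals are $\nabla\cdot\sigma_\epsilon+f=\nabla\cdot(\sigma_\epsilon-\sigma^\dag)$ and
\[
 \sigma_\epsilon-B_\epsilon\nabla z^\delta
 =(\sigma_\epsilon-\sigma^\dag)+(A^\dag-B_\epsilon)\nabla u^\dag+B_\epsilon\nabla(u^\dag-z^\delta).
\]
The trace theorem in $H^1(\Omega)$ gives $Q_br_b(\sigma_\epsilon)\le c(\epsilon_\sigma^2+\delta_b^2)$. Thus \eqref{eqn:pair} yields
\begin{equation}\label{eqn:res}
 J(B_\epsilon,\sigma_\epsilon)-\gamma_A\|B_\epsilon\|^2\le c\eta^2.
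\end{equation}
Finally, $\|B_\epsilon\|^2\le\|A^\dag\|^2+c\eta$ and $2\eta\le\gamma_A^{-1}\eta^2+\gamma_A$.
\end{proof}

The lower bound comes from the projected source condition.

\begin{assumption}\label{ass:source}
$A^\dag=P_{\mathcal K}(\nabla u^\dag\otimes\nabla\psi)$ for some $\psi\in H^1_0(\Omega)\cap W^{2,\infty}(\Omega)$.
\end{assumption}

For $B\in\mathcal K$ and $\sigma\in C^1(\overline\Omega)^d$, put
\[
 G_B=|B|^2-2B\nabla z^\delta\cdot\nabla\psi+2f\psi,\qquad D_\sigma=2\nabla\cdot(\psi\sigma).
\]

\begin{lemma}\label{lem:lower}
Under Assumption \ref{ass:source},
\begin{align}
 G_B+D_\sigma&\le\gamma_A^{-1}r(B,\sigma)+c(1+\gamma_\sigma^{-1})\gamma_A\quad\mbox{pointwise in }\Omega,\label{eqn:point}\\
 Q(G_B+D_\sigma)&\ge\|A^\dag\|^2+\|B-A^\dag\|^2-c\delta.\label{eqn:int}
\end{align}
\end{lemma}

\begin{proof}
The product rule and Young's inequality give
\begin{align*}
 G_B+D_\sigma&=|B|^2+2(\sigma-B\nabla z^\delta)\cdot\nabla\psi+2(\nabla\cdot\sigma+f)\psi\\
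 &\le\gamma_A^{-1}r(B,\sigma)+\gamma_A\big(|\nabla\psi|^2+\gamma_\sigma^{-1}\psi^2\big),
\end{align*}
which proves \eqref{eqn:point}. Let $S=\nabla u^\dag\otimes\nabla\psi$. Since $\psi$ vanishes on $\partial\Omega$, we have $QD_\sigma=0$ and, for either boundary condition, $(f,\psi)=(A^\dag\nabla u^\dag,\nabla\psi)=(A^\dag,S)$. Therefore
\[
 Q(G_B+D_\sigma)=\|B\|^2-2(S,B-A^\dag)+2(B\nabla(u^\dag-z^\delta),\nabla\psi).
\]
The last term is at least $-c\delta$, and $(S,B-A^\dag)\le(A^\dag,B-A^\dag)$ by \eqref{eqn:vi}. Now \eqref{eqn:int} follows from $\|B\|^2-2(A^\dag,B-A^\dag)=\|A^\dag\|^2+\|B-A^\dag\|^2$.
\end{proof}

The first error estimate is now immediate.

\begin{theorem}\label{thm:pop}
Under Assumptions \ref{ass:reg} and \ref{ass:source}, every trial pair $(B,\sigma)$ that minimizes $J$ satisfies
\[
 \|A^\dag-B\|\le c\big(\gamma_A^{-1}\eta^2+(1+\gamma_\sigma^{-1})\gamma_A\big)^{1/2}.
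\]
\end{theorem}

\begin{proof}
Let $E=\gamma_A^{-1}\eta^2+(1+\gamma_\sigma^{-1})\gamma_A$, so that $\delta\le\eta\le E$. Since $Qr(B,\sigma)\le J(B,\sigma)\le J(B_\epsilon,\sigma_\epsilon)$, Lemmas \ref{lem:lower} and \ref{lem:upper} give
\[
 \|A^\dag\|^2+\|B-A^\dag\|^2\le Q(G_B+D_\sigma)+cE
 \le\gamma_A^{-1}J(B_\epsilon,\sigma_\epsilon)+cE\le\|A^\dag\|^2+cE.\qedhere
\]
\end{proof}

\subsection{Error estimate for the empirical loss}

Because \eqref{eqn:point} holds pointwise, we may apply $\widehat Q$ to it instead of $Q$. It remains to control the quadrature errors of $G_B$, of $D_\sigma$, and of the loss at the fixed pair.

\begin{assumption}\label{ass:bounded}
$f\in L^\infty(\Omega)$, $g\in L^\infty(\partial\Omega)$ and $z^\delta\in W^{1,\infty}(\Omega)$. In the Dirichlet case, $\nabla z^\delta$ is also bounded on $\partial\Omega$.
\end{assumption}

We choose representatives of the data that are bounded everywhere. Hoeffding's inequality \cite[Theorem 2]{Hoeffding} states that for a fixed function with $|F|\le H$, any $\lambda>0$ and either sign,
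\begin{equation}\label{eqn:hoeffding}
 \mathbb P\Big(\pm(Q-\widehat Q)F>|\Omega|H\sqrt{2\lambda/n_r}\Big)\le e^{-\lambda}.
\end{equation}
The same holds on $\partial\Omega$ with $n_b$ points. Fix $\tau\in(0,\frac18)$ and set
\[
 s(N,R)=n_r^{-1/2}\Big(\sqrt{N\log(NRn_r)}+\sqrt{|\log\tau|}\Big).
\]
Rounding the parameters extends \eqref{eqn:hoeffding} to functions of one network.

\begin{lemma}\label{lem:round}
Let $F_v$, $v\in\mathcal N(L,N,R)$, be measurable functions on $\Omega$ such that $|F_v|\le H$ and $|F_v-F_w|\le H\|v-w\|_{W^{1,\infty}(\Omega)}$ for all $v,w$. Then, with probability at least $1-\tau$,
\[
 (Q-\widehat Q)F_v\le cH\min\{1,s(N,R)\}\qquad\mbox{for all }v\in\mathcal N(L,N,R),
\]
where $c$ depends only on $\Omega$, $d$ and $L$.
\end{lemma}

\begin{proof}
The bound $2|\Omega|H$ is trivial, so we prove the bound $cHs(N,R)$. A hidden neuron with zero incoming weights and zero bias outputs $0$, and each layer has at most $N$ other neurons. By deleting or adding such idle neurons, we may assume that every hidden layer has width $N$. Then $\theta$ has at most $cN^2$ entries.

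Put $K=NR$ and $h=K^{-2L}n_r^{-1/2}$. Round each entry of $\theta$ towards zero to a multiple of $h$, and call the result $\theta'$. It is described by $N$ positions and $N$ values, so the number $m$ of possible $\theta'$ satisfies
\[
 \log m\le N\log(cN^2R/h)\le cN\log(NRn_r).
\]
By \eqref{eqn:hoeffding} with $\lambda=\log(m/\tau)$ and the union bound, with probability at least $1-\tau$ we have $(Q-\widehat Q)F_{v_{\theta'}}\le cHs(N,R)$ for every $\theta'$. As $n_r^{-1/2}\le s(N,R)$, it suffices to show that
\begin{equation}\label{eqn:close}
 \|v_\theta-v_{\theta'}\|_{W^{1,\infty}(\Omega)}\le cK^{2L}h=cn_r^{-1/2}.
\end{equation}

Consider \eqref{eqn:net} with the parameter $\theta'+t(\theta-\theta')/h$, $0\le t\le h$. It is affine in $t$, and each row of $(W^{(\ell)},b^{(\ell)})$ and of its $t$-derivative has absolute sum at most $K$. Let $\alpha_\ell$ and $\beta_\ell$ be the suprema of the absolute values of the first and the second partial derivatives, in $(x,t)$, of the components of $a^{(\ell)}$. Then $\alpha_1,\beta_1\le cK$, and the product and chain rules give
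\[
 \alpha_{\ell+1}\le K(1+\alpha_\ell),\qquad
 \beta_{\ell+1}\le K(2\alpha_\ell+\alpha_\ell^2+\beta_\ell).
\]
By induction, $\alpha_\ell\le cK^\ell$ and $\beta_\ell\le cK^{2\ell}$. Integrating $\partial_ta^{(L)}$ and $\partial_t\partial_ia^{(L)}$ over $[0,h]$ proves \eqref{eqn:close}.
\end{proof}

With $M=N_\sigma^{L_\sigma-1}R_\sigma^{L_\sigma}$, define the statistical errors
\begin{align*}
 e_d&=N_\sigma^2R_\sigma^2\sqrt{|\log\tau|/n_r},& e_\sigma&=M^2s(N_\sigma,R_\sigma),\\
 e_b&=N_\sigma^2R_\sigma^2\sqrt{|\log\tau|/n_b},& e_A&=s(N_A,R_A).
\end{align*}

\begin{theorem}\label{thm:emp}
Suppose that Assumptions \ref{ass:reg}--\ref{ass:bounded} hold, and put
\[
 \widehat\eta^{\,2}=\eta^2+e_d+\gamma_\sigma e_\sigma+\gamma_be_b+\gamma_Ae_A.
\]
With probability at least $1-4\tau$, every trial pair $(B,\sigma)$ that minimizes $\widehat J$ satisfies
\[
 \|A^\dag-B\|\le c\big(\gamma_A^{-1}\widehat\eta^{\,2}+(1+\gamma_\sigma^{-1})\gamma_A\big)^{1/2}.
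\]
\end{theorem}

\begin{proof}
Let $E=\gamma_A^{-1}\widehat\eta^{\,2}+(1+\gamma_\sigma^{-1})\gamma_A$. Then $\delta\le E$, $e_A\le E$ and
\[
 2\sqrt{e_\sigma}\le\gamma_A^{-1}\gamma_\sigma e_\sigma+\gamma_\sigma^{-1}\gamma_A\le E.
\]
Lemma \ref{lem:round} applies to $F_v=G_{P_{\mathcal K}v}$ with $H=c$, because $P_{\mathcal K}$ is bounded and $1$-Lipschitz. It applies to $F_v=D_v$ with $H=cM$, by \eqref{eqn:size} and linearity. Since $\min\{1,s\}\le\sqrt s$, outside two events of probability at most $\tau$ each, all trial pairs satisfy
\begin{equation}\label{eqn:unif}
 (Q-\widehat Q)G_B\le ce_A\le cE,\qquad (Q-\widehat Q)D_\sigma\le c\sqrt{e_\sigma}\le cE.
\end{equation}
For the fixed pair, \eqref{eqn:size} gives
\[
 r(B_\epsilon,\sigma_\epsilon)\le c(N_\sigma^2R_\sigma^2+\gamma_\sigma M^2+\gamma_A),\qquad
 r_b(\sigma_\epsilon)\le cN_\sigma^2R_\sigma^2.
\]
Apply \eqref{eqn:hoeffding} to these two functions with $\lambda=|\log\tau|$. Outside two more events of probability at most $\tau$ each,
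\begin{equation}\label{eqn:fixed}
 \widehat J(B_\epsilon,\sigma_\epsilon)-J(B_\epsilon,\sigma_\epsilon)
 \le c(e_d+\gamma_\sigma e_\sigma+\gamma_Ae_A+\gamma_be_b)\le c\gamma_AE.
\end{equation}
A minimizer satisfies $\widehat Qr(B,\sigma)\le\widehat J(B,\sigma)\le\widehat J(B_\epsilon,\sigma_\epsilon)$. Hence, outside the four events,
\begin{align*}
 \|A^\dag\|^2+\|B-A^\dag\|^2
 &\le\widehat Q(G_B+D_\sigma)+cE&&\mbox{by \eqref{eqn:int} and \eqref{eqn:unif}}\\
 &\le\gamma_A^{-1}\widehat J(B_\epsilon,\sigma_\epsilon)+cE&&\mbox{by \eqref{eqn:point}}\\
 &\le\|A^\dag\|^2+cE&&\mbox{by \eqref{eqn:fixed} and Lemma \ref{lem:upper}}.\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rem:compare}
Theorems 3.1 and 3.2 of \cite{CJLZ} assert the bound
\[
 c\big(\gamma_A^{-1}\eta^2+\eta+(1+\gamma_\sigma^{-1}+\gamma_b^{-1})\gamma_A\big)^{1/2},
\]
with $\widehat\eta$ in place of $\eta$ for the empirical loss, and with one noise level standing for both $\delta$ and $\delta_b$ in the Dirichlet case. Up to constant factors, $e_\sigma$ and $e_A$ there are the same as here, while $e_d$ and $e_b$ there each contain a further nonnegative complexity term. So Theorems \ref{thm:pop} and \ref{thm:emp} imply those bounds, with the same probability, for all penalty parameters and sample sizes. In particular, $\gamma_\sigma,\gamma_b\sim1$, $\gamma_A\sim\delta$ and $\epsilon_A,\epsilon_\sigma,\delta_b=O(\delta)$ give the rate $O(\delta^{1/2})$ for the population loss, and for the empirical loss once the samples are large enough.
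\end{remark}

\section{Discussions}\label{sec:disc}

Nothing in this section is needed for the proofs above.

\subsection{The sampling error}

The bound in Theorem \ref{thm:emp} divides three of the statistical errors by the small parameter $\gamma_A$. The proof shows that this can be avoided at the price of a factor $\tau^{-1}$. The random variable $\widehat J(B_\epsilon,\sigma_\epsilon)-\gamma_A\widehat Q|B_\epsilon|^2$ is nonnegative, and its mean is at most $c\eta^2$ by \eqref{eqn:res}. In place of \eqref{eqn:fixed}, apply Markov's inequality to it and \eqref{eqn:hoeffding} to $|B_\epsilon|^2$. Keep the bound $cMs(N_\sigma,R_\sigma)$ for $(Q-\widehat Q)D_\sigma$. The same chain then gives, with probability at least $1-4\tau$,
\[
 \|A^\dag-B\|^2\le c\big(\tau^{-1}\gamma_A^{-1}\eta^2+(1+\gamma_\sigma^{-1})\gamma_A+s(N_A,R_A)+Ms(N_\sigma,R_\sigma)\big).
\]
Here the sampling terms are free of the penalty parameters, and $n_b$ does not appear.

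\subsection{The matrix norm}

The notation paragraph of \cite{CJLZ} introduces the spectral norm. The proofs there, however, expand the penalty as the square of a Hilbert norm, and the projection is taken in the Frobenius inner product. We have followed the proofs. For measuring the error the two norms are equivalent, but in the penalty they are not interchangeable.

Indeed, $\nabla u^\dag\otimes\nabla\psi$ has at most one positive eigenvalue. Assumption \ref{ass:source} therefore gives $A^\dag=c_0I+\lambda ee^\top$ at each point, with $\lambda\ge0$ and $|e|=1$. If $d\ge3$, choose a measurable unit field $w$ orthogonal to $e$ and to $\nabla u^\dag$. Then $A^\dag+\lambda ww^\top$ belongs to $\mathcal K$ and has the same flux and the same spectral norm as $A^\dag$. A loss with the spectral penalty cannot distinguish the two tensors even for exact data.

\subsection{The noise level in the Dirichlet problem}

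For every $q>\frac32$ the trace theorem gives $\delta+\delta_b\le c_q\|u^\dag-z^\delta\|_{H^q(\Omega)}$, so this norm may serve as the single noise level in Remark \ref{rem:compare}. In \cite{CJLZ} the inequality is used with $q=\frac32$, where it fails. The next example shows that the error estimate fails there too, so no proof can avoid strengthening that noise level.

\begin{example}\label{exam:trace}
Let $\Omega=\{x\in\mathbb R^3:1<|x|<2\}$, $c_0=1$, $c_1=2$, $A^\dag=I$, $u^\dag=|x|^{-1}$, $f=0$ and $\psi=0$. Choose $\chi_k\in C_c^\infty(1,2)$ with $0\le\chi_k\le1$ and $\chi_k\to1$ in $H^{1/2}(1,2)$. Let the observation $z_k$ be the smooth radial function with
\[
 \nabla z_k=(2-\chi_k(|x|))\nabla u^\dag\quad\mbox{in }\Omega,\qquad z_k=u^\dag\quad\mbox{on }\{|x|=1\}.
\]
\end{example}

Such $\chi_k$ exist by the density of $C_c^\infty(1,2)$ in $H^{1/2}(1,2)$ \cite[Chapter 1, Theorem 11.1]{LM}, followed by truncation and mollification. The domain is simply connected, all three assumptions hold, and $t_k=\|z_k-u^\dag\|_{H^{3/2}(\Omega)}\to0$. Take $\gamma_\sigma=\gamma_b=1$ and $\gamma_A=\epsilon_A=\epsilon_\sigma=t_k$, and let $(B_k,\sigma_k)$ minimize $J$. An estimate with noise level $t_k$ would give $\|B_k-I\|=O(t_k^{1/2})$.

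However, $\nabla z_k=2\nabla u^\dag$ on $\partial\Omega$. Comparison with trial pairs that approximate $(2I,2\nabla u^\dag)$, given by Lemma \ref{lem:approx}, shows that $J(B_k,\sigma_k)\to0$. All three residuals therefore tend to zero, and integration by parts gives
\begin{align*}
 (B_k\nabla u^\dag,\nabla u^\dag)&=(\sigma_k,\nabla u^\dag)+o(1)
 =\int_{\partial\Omega}u^\dag\,\vec n\cdot\sigma_k\,{\rm d}S+o(1)\\
 &=2\int_{\partial\Omega}u^\dag\,\vec n\cdot\nabla u^\dag\,{\rm d}S+o(1)=2\|\nabla u^\dag\|^2+o(1).
\end{align*}
Hence $B_k$ does not converge to $I$. The $z_k$ are bounded in $W^{1,\infty}(\Omega)$, and for fixed $k$ the uniform law of large numbers gives $\widehat J\to J$ on the compactly parametrized set of trial pairs. With large enough samples, the example thus applies to the empirical loss as well.

\begin{thebibliography}{99}

\bibitem{CJLZ} S.~Cen, B.~Jin, X.~Li, and Z.~Zhou.
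Imaging anisotropic conductivity from internal measurements with mixed least-squares deep neural networks.
arXiv:2412.00527, 2024.

\bibitem{CJQZ} S.~Cen, B.~Jin, Q.~Quan, and Z.~Zhou.
Numerical analysis of unsupervised learning approaches for parameter identification in PDEs.
arXiv:2508.15381, 2025.

\bibitem{DM} T.~De Ryck and S.~Mishra.
Error analysis for physics-informed neural networks (PINNs) approximating Kolmogorov PDEs.
\emph{Adv. Comput. Math.}, 48:79, 2022. arXiv:2106.14473.

\bibitem{DH} K.~Deckelnick and M.~Hinze.
Convergence and error analysis of a numerical method for the identification of matrix parameters in elliptic PDEs.
\emph{Inverse Problems}, 28:115015, 2012.

\bibitem{EKN} H.~W. Engl, K.~Kunisch, and A.~Neubauer.
Convergence rates for Tikhonov regularisation of non-linear ill-posed problems.
\emph{Inverse Problems}, 5:523--540, 1989.

\bibitem{Grisvard} P.~Grisvard.
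\emph{Elliptic Problems in Nonsmooth Domains}.
SIAM, Philadelphia, 2011.

\bibitem{GR} I.~G\"uhring and M.~Raslan.
Approximation rates for neural networks with encodable weights in smoothness spaces.
\emph{Neural Networks}, 134:107--130, 2021. arXiv:2006.16822.

\bibitem{Hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{JLQZ} B.~Jin, X.~Li, Q.~Quan, and Z.~Zhou.
Conductivity imaging from internal measurements with mixed least-squares deep neural networks.
\emph{SIAM J. Imaging Sci.}, 17:147--187, 2024.

\bibitem{KL} R.~V. Kohn and B.~D. Lowe.
A variational method for parameter identification.
\emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 22:119--158, 1988.

\bibitem{LM} J.-L. Lions and E.~Magenes.
\emph{Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}.
Springer, Berlin, 1972.

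\bibitem{Neubauer} A.~Neubauer.
Tikhonov-regularization of ill-posed linear operator equations on closed convex sets.
\emph{J. Approx. Theory}, 53:304--320, 1988.

\bibitem{SH} J.~Schmidt-Hieber.
Nonparametric regression using deep neural networks with ReLU activation function.
\emph{Ann. Statist.}, 48:1875--1897, 2020.

\end{thebibliography}
\end{document}
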